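\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Learning Controlled Diffusions from a Policy Class Alone, with and without Tsallis Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a continuous-time control problem can be learned with no model and no prior information about its value function. For diffusions with bounded drift control, and for power utility maximization, we show that it can. Let $\Pi$ be any finite class of policies. After $N$ episodes with $H$ decisions each, a policy gradient method without a critic comes close to the global optimum. Its error is at most a fixed power of $H\log|\Pi|/N$ plus a power of the approximation error of $\Pi$. The bound is free of the dimension and requires no smoothness, ellipticity, Markov property or closure of $\Pi$ under policy improvement. It follows from a new \L ojasiewicz inequality that is uniform in the time step. Without entropy, the exponent decays exponentially in the horizon, and we prove that this is so for every algorithm. With Tsallis entropy of any index $\beta\ge1$, the inequality becomes linear and the rate is $N^{-1/2+o(1)}$ on every horizon. Finally, we determine the cost of matching the best member of a class that is far from optimal, and show that it is not polynomial.
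\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Policy gradient; Global convergence; Tsallis entropy; Sample complexity; Utility maximization}

\section{Introduction}\label{sec:intro}

Merton's portfolio rule \cite{merton} is a function of market coefficients that investors do not know. Reinforcement learning (RL) tries to reach such rules from data. In continuous time, Wang et al.\ \cite{wzz} formulate RL through randomized controls and an entropy reward, and Jia and Zhou \cite{jz1,jz2} derive actor--critic and $q$-learning algorithms. Bo et al.\ \cite{bo} and Donnelly and Jaimungal \cite{dj} replace Shannon entropy by Tsallis entropy. Chen and Gu \cite{cg} solve the resulting Merton problem for two values of the index, and use their formulas to parametrize an actor and a critic. They close by asking whether one can learn without such advance knowledge of the strategy and the value function.

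Existing guarantees rely on knowledge of this kind, or on access to the model. Huang et al.\ \cite{hjz} use linear--quadratic structure. For nonlinear problems with controlled drift, Tang and Zhou \cite{tz} bound the regret of $q$-learning under assumptions on the approximation and on the learning dynamics. Mou \cite{mou} proves oracle inequalities for offline learning of elliptic diffusions, given classes that approximate both the value function and the advantage function. Ma et al.\ \cite{mwzz} learn the gradient of the value function and the $q$-function when the volatility is known. The convergence theorems of Reisinger et al.\ \cite{rsz} and Sethi et al.\ \cite{ssz} concern gradient methods with exact gradients and no restriction to a given parametric class.

We give the learner only a class $\Pi$ of policies, on which nothing is assumed. It may consist, for example, of all neural networks that can be stored in a given number of bits. Let $L$ bound the controlled drift in units of the noise, let $T$ be the horizon, and let $H$ be the number of decision times. Our contributions are as follows.
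\begin{enumerate}
\item \emph{Local optimality implies global optimality} (Theorem \ref{thm:zero}). Suppose that switching to a nearly optimal policy at single decision times gains little in total. Then the current policy is itself nearly optimal. The inequality has exponent $\alpha=e^{-C_0L^2T}$ and is independent of $H$ and of the dimension.
\item \emph{Entropy makes the exponent equal to one} (Theorem \ref{thm:pos}). This holds for every Tsallis index $\beta\ge1$, with a constant that is polynomial in the inverse temperature.
\item \emph{A policy class is enough for learning} (Theorem \ref{thm:alg}). If $\Pi$ contains an optimal policy, an algorithm with no critic reaches accuracy $\eps$ in $H\log|\Pi|\cdot\mathrm{poly}(1/\eps)$ episodes, up to lower-order factors. For an arbitrary $\Pi$ it satisfies an oracle inequality.
\item \emph{The limits of this result are intrinsic} (Theorems \ref{thm:lower} and \ref{thm:agn}). Without entropy, no algorithm avoids the exponential decay of $\alpha$. Matching the best member of an arbitrary class to within $\eps$ takes about $H^k$ episodes, where $k\sim2\log(1/\eps)/\log\log(1/\eps)$.
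\end{enumerate}
The model includes power utility maximization in incomplete markets, with bounded positions and the temperature $\gamma w^p$ of \cite{cg}. It excludes general control of the volatility, for which the conclusion is false (Proposition \ref{prop:vol}). Our bounds count episodes, not running time.

The closest results are in discrete time, and they deteriorate as $H\to\infty$. Importance sampling evaluates a whole class at a cost exponential in $H$ \cite{kmn}. Superpolynomial lower bounds persist under strong structural conditions \cite{sek,jlrss}. The polynomial guarantees for policy search \cite{kl,psdp,aklm} need a class that is approximately closed under policy improvement, or that approximates the advantage of every iterate. Bhandari and Russo \cite{br} observe that, on a finite horizon and under a coverage condition, a product class containing an optimal policy has no suboptimal stationary point. Their proof is a backward induction, along which errors can grow exponentially in $H$; see Krishnamurthy et al.\ \cite{kls}. We show that Brownian noise stops this growth. The only property of the diffusion that we use is a bound on R\'enyi divergences, of the type known as concentrated differential privacy \cite{bs}. The algorithm is a standard combination of the likelihood ratio gradient \cite{wil} and exponential weights over experts \cite{auer}. What is new is its global guarantee.

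Section \ref{sec:model} sets up the problem. Section \ref{sec:opt} proves the two optimality inequalities, and Section \ref{sec:alg} applies them to the algorithm. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}
\subsection{Model Setup}

Let $A$ be a Polish action space with a reference probability measure $da$. Fix $K\ge1$, and let $\cP$ be the set of probability densities on $A$ that are bounded by $K$. For finite $A$ with the uniform measure, the choice $K=|A|$ allows every distribution. The Tsallis entropy \cite{tsallis} of $\pi\in\cP$ is
\[
\cH(\pi)=\frac{1-\int\pi^\beta\,da}{\beta-1}\quad(\beta>1),\qquad
\cH(\pi)=-\int\pi\log\pi\,da\quad(\beta=1).
\]
It is concave, nonpositive and bounded on $\cP$.

Decisions are made at the times $t_h=h\Delta$, $0\le h<H$, where $\Delta=T/H$. Each action is held until the next decision. The state $X$ and a positive scale process $D$ satisfy
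\begin{equation}\label{eq:sde}
\begin{aligned}
dX_t&=\mu(t,X)\,dt+\sigma(t,X)\big[\theta(t,X,a_t)\,dt+dB_t\big],&X_0&=x_0,\\
dD_t&=D_t\big[c(t,X,a_t)\,dt+\zeta(t,X,a_t)\cdot dB_t\big],&D_0&=1.
\end{aligned}
\end{equation}
The dimensions of $X$ and of the Brownian motion $B$ are arbitrary. The coefficients are Borel functions of the past of $X$, and $\sigma$ may be degenerate. We assume that the equation for $X$ with $\theta=0$ has a unique strong solution from each initial path. The controlled system is then defined by Girsanov's theorem. Our quantitative assumption is
\begin{equation}\label{eq:L}
|\theta|+|\zeta|\le L,\qquad |c|\le L^2 .
\end{equation}
Ordinary drift control is the case $D\equiv1$. In Section \ref{sec:utility}, $D$ will be a power of wealth. We write $x_h$ for the path of $X$ up to $t_h$.

\begin{definition}
A policy is a sequence $\pi=(\pi_h)_{h<H}$ of Borel maps $x_h\mapsto\pi_h(\cdot|x_h)\in\cP$. The action $a_h$ is sampled from $\pi_h(\cdot|x_h)$. The value of $\pi$ is $J(\pi)=\E[G]$, where
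\[
G=\int_0^TD_t\,r(t,X,a_t)\,dt+\lambda\Delta\sum_{h<H}D_{t_h}\cH\big(\pi_h(\cdot|x_h)\big)+D_TU(X)
\]
and $\lambda\ge0$ is the temperature. We put $J^*=\sup_\pi J(\pi)$.
\end{definition}

The rewards $r$ and $U$ are bounded and Borel. After multiplying the objective by a constant, we assume that
\begin{equation}\label{eq:norm}
e^{T\sup c_+}\Big(T\sup|r|+\sup|U|+\lambda T\sup_{\cP}|\cH|\Big)\le\tfrac12 .
\end{equation}
The learner knows the bound $L$ but none of the functions $\mu,\sigma,\theta,c,\zeta,r,U$. In each episode it observes the trajectory and the rewards.

Throughout, $c_0,C_0,C_1,\dots$ are absolute positive constants, whereas $C$ may depend on $L^2T$ and $\beta$ and on nothing else. We assume that $L^2\Delta\le c_0$, with $c_0$ small, and we put $\kappa=2L^2\Delta$.

Let $P_h^a$ be the kernel defined by
\[
P^a_hY(x)=\E\big[(D_{t_{h+1}}/D_{t_h})\,Y(x_{h+1})\mid x_h=x,\ a_h=a\big].
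\]
For a density $\pi$, put $P_h^\pi=\int P_h^a\pi(a)\,da$, and let $\bar P_h^\pi$ be its normalization to mass one. Let $r_h(x,a)$ be the expected running reward in step $h$ per unit of $D_{t_h}$. Dynamic programming gives $J^*=V_0^*$, where $V_H^*=U$ and
\[
Q_h^*(x,a)=r_h(x,a)+P_h^aV_{h+1}^*(x),\qquad
V_h^*=\sup_{\pi\in\cP}\big\{\langle\pi,Q_h^*\rangle+\lambda\Delta\cH(\pi)\big\}.
\]
The supremum may be taken over a countable dense set, so these functions are Borel. We define $V_h^\pi$ and $Q_h^\pi$ in the same way for a policy $\pi$. By \eqref{eq:norm},
\[
\delta_h:=V_h^*-V_h^\pi\in[0,1].
\]
We also put $m_h^\pi(dx)=\E^\pi[D_{t_h};\,x_h\in dx]$, so that $m^\pi_{h+1}=m^\pi_hP_h^{\pi_h}$. These objects appear only in the analysis.

\subsection{Which Dynamics Can Be Learned from a Policy Class?}

A policy class is of little use if the state records the actions exactly. This happens when the volatility of $X$ is controlled, as the usual combination lock shows.

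\begin{proposition}\label{prop:vol}
Let $A=\{1,2\}$, $dX_t=a_t\,dB_t$, $D\equiv1$ and $r=\lambda=0$. Let $\Pi$ consist of the $2^H$ action sequences. For every algorithm that uses $N$ episodes and returns a policy $\hat\pi$, there is a reward $U$ such that $\max_\Pi J=J^*=\frac12$ and $\E J(\hat\pi)\le(N+1)2^{-H-1}$.
\end{proposition}
\begin{proof}
The quadratic variation of $X$ determines the actions. Let $U=\frac12$ if they equal a sequence $a^*$, and $U=0$ otherwise. Draw $a^*$ uniformly, and regard $\hat\pi$ as episode $N+1$. Until $a^*$ is played, the data are the same as for $U\equiv0$. Hence $a^*$ is played with probability at most $(N+1)2^{-H}$.
\end{proof}

In \eqref{eq:sde}, by contrast, the noise nearly conceals each action.

\begin{lemma}\label{lem:renyi}
Fix $h$, $x_h$ and two probability densities $\pi,\pi'$ on $A$. The mass of $P_h^\pi$ lies in $[e^{-\kappa/2},e^{\kappa/2}]$, and $Z=d\bar P_h^{\pi'}/d\bar P_h^\pi$ satisfies
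\begin{equation}\label{eq:renyi}
\int Z^{\pm k}\,d\bar P_h^\pi\le e^{8\kappa k^2}\qquad\text{for all real }k\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:renyi}.
\end{proof}

\section{Global Optimality}\label{sec:opt}

Fix a comparison policy $\bar\pi$. Let $A_h(\bar\pi;\pi)$ be the change in $J(\pi)$ when the single rule $\pi_h$ is replaced by $\bar\pi_h$:
\begin{equation}\label{eq:A}
A_h(\bar\pi;\pi)=\int\Big\{\langle\bar\pi_h-\pi_h,Q_h^\pi\rangle+\lambda\Delta\big(\cH(\bar\pi_h)-\cH(\pi_h)\big)\Big\}\,dm_h^\pi .
\end{equation}
We allow $\pi$ to be random, for instance a randomly chosen iterate of an algorithm. In this section $\E$ averages over that choice.

\begin{definition}
A partition of the steps into consecutive blocks $I$ is \emph{$b$-fine} if each block is a single step or lasts at most $c_0/(bL^2)$ units of time. The \emph{local gain} of $\bar\pi$ over $\pi$ is
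\[
\eta=\sum_I\Big(\E\sum_{h\in I}A_h(\bar\pi;\pi)\Big)_+ .
\]
\end{definition}

Gradient methods make $\eta$ small, and our aim is to bound $J^*-\E J(\pi)$ by $\eta$. Define the gap of a rule by
\[
g_h(\pi_h)=V_h^*-\langle\pi_h,Q_h^*\rangle-\lambda\Delta\cH(\pi_h)\ge0 .
\]
Then $\delta_h=g_h(\pi_h)+P_h^{\pi_h}\delta_{h+1}$. Since $Q_h^\pi=Q_h^*-P_h^a\delta_{h+1}$, the integrand in \eqref{eq:A} equals
\begin{equation}\label{eq:id}
\mathsf a_h:=g_h(\pi_h)-g_h(\bar\pi_h)-\big(P_h^{\bar\pi_h}-P_h^{\pi_h}\big)\delta_{h+1}.
\end{equation}
The last term is the difficulty. An optimal action may look bad because it leads to states where $\pi$ later makes mistakes. This term can be of order $\sqrt\Delta$, so bounding it separately at each step gives a factor that diverges with $H$. It is large, however, only when $\delta_{h+1}$ fluctuates, and then Jensen's inequality is strict. The next lemma lets us pay for the term with that slack.

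\begin{lemma}\label{lem:key}
Let $b\ge4$, $q=b/(b-1)$ and $\epsilon\in(0,1)$. On a probability space with expectation $E$, let $Z>0$ satisfy $EZ=1$ and $EZ^{\pm k}\le e^{8\kappa k^2}$ for $k\ge1$. Then every bounded $Y\ge0$ satisfies
\[
\kappa^{1-q}\,\big|E[(Z-1)Y]\big|^q\le\epsilon\big(EY^q-(EY)^q\big)+C_\epsilon\,b\kappa\,e^{16b\kappa}\,EY^q ,
\]
where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}
\begin{proof}
We may assume that $EY^q=1$. Put $j=1-EY\in[0,1]$, $x=b\kappa$ and $R=|E[(Z-1)Y]|$. For $s\ge1$, convexity gives $1\pm s(Z-1)\le Z^{\pm s}$. Multiply by $Y$ and apply H\"older's inequality to obtain
\[
EY+sR\le\max_\pm\|Z^{\pm s}\|_b\le e^{8s^2x}.
\]
Hence $R\le j/s+8sxe^{8s^2x}$. Note also that $\kappa^{1-q}=b^{1/(b-1)}x^{1-q}\le2x^{1-q}$.

If $j\le x$, take $s=1$. Then $R\le9xe^{8x}$ and $\kappa^{1-q}R^q\le162\,xe^{16x}$.

If $j>x$, take $s=\sqrt{j/x}$. Then $R\le9e^8\sqrt{jx}$, so $\kappa^{1-q}R^q$ is at most an absolute multiple of $j^{q/2}x^{1-q/2}$. Since $q/2\le2/3$, Young's inequality bounds this by $\epsilon j+C_\epsilon x$. Finally, $j\le1-(EY)^q$.
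\end{proof}

The lemma suggests the Lyapunov function $\Psi_b(y)=y+y^{b/(b-1)}$. We put
\[
u_h(b)=\E\int\Psi_b(\delta_h)\,dm_h^\pi,\qquad
\eta_I=6\Big(\E\sum_{h\in I}A_h(\bar\pi;\pi)\Big)_++9\,\E\sum_{h\in I}\int g_h(\bar\pi_h)\,dm_h^\pi .
\]
Then $u_H(b)=0$ and $J^*-\E J(\pi)\le u_0(b)$. Because $\delta_h\in[0,1]$, the quantity $u_h(b)$ is nondecreasing in $b$. For $\lambda>0$, define
\[
b_\lambda=\max\big\{4,\ \beta,\ \log(8\beta L^2/\lambda)\big\}.
\]

\begin{proposition}\label{prop:block}
Let $b\ge4$, let $I=\{s,\dots,t-1\}$ be a block of a $b$-fine partition, and put $\tau=\kappa(t-s)$. Then
\[
u_s(b)\le e^{C_1b\tau}\Big(u_t(b)+\eta_I+6e^{L^2T}\tau e^{-b}\Big).
\]
If $\lambda>0$ and $b\ge b_\lambda$, the term containing $e^{-b}$ can be omitted.
\end{proposition}
\begin{proof}
See Appendix \ref{app:block}.
\end{proof}

The gaps of $\bar\pi$ enter $\eta_I$ under the law of $\pi$. To express them through $J(\bar\pi)$, we use the increasing function
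\[
\omega(\eps)=\inf_{k\ge2}e^{16L^2Tk}\eps^{1-1/k}.
\]
It satisfies $\omega(0)=0$ and $\omega(\eps)=\eps^{1-o(1)}$ as $\eps\to0$.

\begin{lemma}\label{lem:transfer}
We have $\sum_I\eta_I\le6\eta+C\omega\big(J^*-J(\bar\pi)\big)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

\subsection{The Case where $\lambda=0$}

Without entropy, we lower $b$ as we move backward in time, so that $e^{-b}$ matches the current error. The argument is valid for every $\lambda\ge0$.

\begin{theorem}\label{thm:zero}
Let $\alpha=e^{-C_0L^2T}$ and $b\ge4$, and let the partition be $b$-fine. For every random policy $\pi$ and every policy $\bar\pi$,
\[
J^*-\E J(\pi)\le C\Big(\eta+\omega\big(J^*-J(\bar\pi)\big)+e^{-b}\Big)^{\alpha}.
\]
\end{theorem}
\begin{proof}
Put $M=6e^{L^2T}$ and $C_0=4(C_1+1)$, and define
\[
y=e^{-b}+\frac1M\sum_I\eta_I,\qquad \ell_h=e^{-2(C_1+1)\kappa(H-h)}\log(1/y).
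\]
Then $e^{-\ell_0}=y^\alpha$. By Lemma \ref{lem:transfer}, it suffices to show that $J^*-\E J(\pi)\le Cy^\alpha$. This is clear if $\ell_0<4$, since the left side is at most one.

Otherwise $4\le \ell_0\le\dots\le \ell_H\le b$, so the partition is $\ell_h$-fine for every $h$. At each block endpoint $t$, put
\[
y_t=\frac1M\Big(u_t(\ell_t)+\sum_{I\text{ before }t}\eta_I\Big).
\]
We claim that $y_t\le e^{-\ell_t}$. This holds for $t=H$. Suppose that it holds at the right endpoint $t$ of a block with left endpoint $s$. Since $u_s(\ell_s)\le u_s(\ell_t)$, Proposition \ref{prop:block} gives
\[
y_s\le e^{C_1\ell_t\tau}\big(y_t+\tau e^{-\ell_t}\big)\le\exp\big\{-\ell_t\big(1-(C_1+1)\tau\big)\big\}.
\]
We have $\tau\le2c_0$, so $(C_1+1)\tau\le\frac12$ for small $c_0$. As $1-z\ge e^{-2z}$ on $[0,\frac12]$, it follows that $y_s\le e^{-\ell_s}$. This proves the claim, and $J^*-\E J(\pi)\le My_0\le My^\alpha$.
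\end{proof}

The partition into single steps is $b$-fine for all $b$. For that partition the term $e^{-b}$ disappears.

\subsection{The Case where $\lambda>0$}

With entropy, a single value of $b$ works on the whole horizon.

\begin{theorem}\label{thm:pos}
Let $\lambda>0$ and $\beta\ge1$, and let the partition be $b_\lambda$-fine. For every random policy $\pi$ and every policy $\bar\pi$,
\[
J^*-\E J(\pi)\le C\big(1+L^2/\lambda\big)^{C_0L^2T}\Big(\eta+\omega\big(J^*-J(\bar\pi)\big)\Big).
\]
\end{theorem}
\begin{proof}
Iterating Proposition \ref{prop:block} with $b=b_\lambda$ gives $u_0(b_\lambda)\le e^{2C_1b_\lambda L^2T}\sum_I\eta_I$. Now apply Lemma \ref{lem:transfer}.
\end{proof}

\begin{remark}
Consider a convex class that contains an optimal policy $\bar\pi$ and allows switching between its members at block endpoints. Given $\pi$ in the class, let $\pi'$ equal $\bar\pi$ on the blocks with positive gain and $\pi$ on the others. Since $\cH$ is concave, $\eta$ is at most the derivative of $J$ at $\pi$ in the direction $\pi'-\pi$. Thus Theorem \ref{thm:zero} is a \L ojasiewicz inequality on the class, and Theorem \ref{thm:pos} is a gradient domination inequality. They apply to any method that finds approximately stationary points.
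\end{remark}

\section{RL Algorithm Design}\label{sec:alg}

\subsection{Parametrization of the Policy}

Let $\Pi$ be a finite class with $|\Pi|\ge2$, and let $N\ge3$ be the number of episodes. Put
\[
\eps_\Pi=J^*-\max_{e\in\Pi}J(e),\qquad S=\frac{HK\log|\Pi|}{N}.
\]
Take $b=\max\{4,\log N\}$ if $\lambda=0$, and $b=b_\lambda$ if $\lambda>0$. Divide the steps into blocks of $\max\{1,\lfloor c_0/(bL^2\Delta)\rfloor\}$ steps, with a shorter last block if necessary. This partition is $b$-fine and has at most $Cb$ blocks.

Each block $I$ carries a probability vector $w_I$ on $\Pi$, and the learner plays
\begin{equation}\label{eq:mix}
\pi_h=\sum_{e\in\Pi}w_{I,e}\,e_h,\qquad h\in I .
\end{equation}
No value function is parametrized or estimated.

\subsection{Policy Update}

Let $D_*=\sup_tD_t$. Put $\Gamma=1$ if $D\equiv1$, and $\Gamma=\exp(C\sqrt{\log N})$ with $C$ large otherwise. After an episode with return $G$, the learner computes
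\begin{equation}\label{eq:loss}
\ell_{I,e}=\big(\Gamma-G\one_{\{D_*\le\Gamma\}}\big)\sum_{h\in I}\Big(\frac{e_h(a_h|x_h)}{\pi_h(a_h|x_h)}-1\Big)-\lambda\Delta\sum_{h\in I}D_{t_h}\cH\big(e_h(\cdot|x_h)\big).
\end{equation}

\begin{algorithm}[H]
\caption{Exponentiated Policy Gradient without a Critic}\label{alg}
\begin{algorithmic}
\REQUIRE Class $\Pi$, blocks $I$, learning rates $\nu_I=(2\Gamma)^{-1}\sqrt{\log|\Pi|/(NK|I|)}$.
\STATE Set each $w_I$ to the uniform distribution on $\Pi$.
\FOR{$k=1$ to $N$}
\STATE Run one episode with the policy $\pi^k$ given by \eqref{eq:mix}.
\STATE Compute $\ell_{I,e}$ by \eqref{eq:loss} for all $I$ and $e$.
\STATE Multiply $w_{I,e}$ by $\exp(-\nu_I\ell_{I,e})$ and normalize each $w_I$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that $S\le1$, and let $\mathcal R_N=\frac1N\sum_{k=1}^N\big(J^*-\E J(\pi^k)\big)$ be the average regret of Algorithm \ref{alg}.
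\begin{enumerate}
\item If $\lambda=0$, then with $\alpha=e^{-C_0L^2T}$,
\[
\mathcal R_N\le C\Big(\Gamma\sqrt{S\log N}+\omega(\eps_\Pi)\Big)^{\alpha}.
\]
\item If $\lambda>0$, then
\[
\mathcal R_N\le C\big(1+L^2/\lambda\big)^{C_0L^2T}\Big(\Gamma\sqrt{b_\lambda S}+\omega(\eps_\Pi)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

If $\Pi$ consists of all policies with a description of $s$ bits in some fixed format, then $S\le HKs/N$. The learner therefore succeeds whenever some nearly optimal policy has a short description, however complicated the model and the value function may be. This is the sense in which we answer the question of \cite{cg}.

\begin{remark}
For $\lambda=0$, let $J^\circ\ge J^*$ be the value when actions may change continuously. Both $J^\circ-J^*$ and $\eps_\Pi$ are at most $J^\circ-\max_\Pi J$. Hence part 1 remains true with $J^\circ$ in place of $J^*$ in both $\mathcal R_N$ and $\eps_\Pi$.
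\end{remark}

\begin{remark}\label{rem:entropy}
Let $D\equiv1$ and $\lambda=S^{1/(2+2C_0L^2T)}$, and suppose that $\Pi$ contains the optimal exploratory policy at this temperature. The entropy changes every value by $O(\lambda)$. Part 2 then gives average regret $O(\lambda\sqrt{\log(1/\lambda)})$ for the \emph{unregularized} problem as $S\to0$, with $L,T,K,\beta$ fixed. The exponent of $S$ is of order $1/(1+L^2T)$. By Theorem \ref{thm:lower}, a class known only to contain the classical optimal policy guarantees an exponent that is exponentially small. This is a statistical reason to model exploratory policies.
\end{remark}

\subsection{Utility Maximization}\label{sec:utility}

Let $X$ collect prices and factors. Let the vector $a$ of wealth fractions range over a compact set, and let wealth follow
\[
dW_t/W_t=\big[r_0(t,X)+a_t\cdot\mu_S(t,X,a_t)\big]dt+a_t^\top\sigma_S(t,X)\,dB_t
\]
with bounded coefficients. The market may be incomplete and path dependent. The excess return $\mu_S$ and the factor drift may react to the position, in which case strategies cannot be backtested on past prices.

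Take the utility $w^p/p$ with $p<1$, $p\ne0$, and the temperature $\gamma w^p$ of \cite{cg}. By It\^o's formula, $D=(W/W_0)^p$ satisfies \eqref{eq:sde} with
\[
\zeta=p\,\sigma_S^\top a,\qquad c=p(r_0+a\cdot\mu_S)+\tfrac12p(p-1)|\sigma_S^\top a|^2 .
\]
Up to a common positive factor, $U=1/p$ and $\lambda=\gamma$. Nothing is lost by using policies that ignore $W$, because $D_{t_h}V_h^*$ solves the Bellman equation of the enlarged problem. So Theorem \ref{thm:alg} applies for every $\beta\ge1$. In particular, if $\gamma>0$ and $\eps_\Pi=0$, the total regret is at most $N^{1/2+o(1)}\sqrt{HK\log|\Pi|}$. The numbers of assets and factors enter only through $L$ and $K$.

\section{Lower Bounds}\label{sec:lower}

In this section $D\equiv1$ and $\lambda=0$. An algorithm may use its $N$ episodes in any adaptive way and may return any policy $\hat\pi$. The lower bounds also hold for the average regret, since one may return a randomly chosen iterate. All the hard instances have two actions, $\sigma$ equal to the identity, and $r=0$.

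The first result shows that the exponent in Theorem \ref{thm:alg} has the right form.

\begin{theorem}\label{thm:lower}
Fix $L^2T\ge8$. There is a sequence of triples $(H,\Pi,N)$ with $S\log N\to0$ and the following property. For each triple and each algorithm, there is a problem with $\eps_\Pi=0$ on which
\[
J^*-\E J(\hat\pi)\ge(S\log N)^{2\exp(-L^2T/8)} .
\]
\end{theorem}
\begin{proof}
See Appendices \ref{app:hide} and \ref{app:lower}.
\end{proof}

The best exponent of $S$ is therefore $\exp(-\Theta(L^2T))$ for large $L^2T$. The same is true of the exponent in Theorem \ref{thm:zero}, because a larger one would improve Theorem \ref{thm:alg}.

Theorem \ref{thm:alg} is informative when $\eps_\Pi$ is small. The next result gives the cost of competing with $\max_\Pi J$ when it is not.

\begin{theorem}\label{thm:agn}
Let $k\ge4L^2T$ be an integer.
\begin{enumerate}
\item There is an algorithm which, for every problem and every finite class $\Pi$, achieves
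\[
\max_\Pi J-\E J(\hat\pi)\le\Big(\frac{C_2L^2T}{k}\Big)^{k/2}+C_2\sqrt{\frac{(HK)^k\log(N|\Pi|)}{N}} .
\]
\item Put $\eps_k=\frac18(L^2T/8k)^{k/2}$. For all large $H$ and all $N$ with $N+1\le\frac1{12}\eps_k^2(H/L^2T)^k$, there is a class with $|\Pi|\le(2H)^{2k}$ such that every algorithm has $\max_\Pi J-\E J(\hat\pi)\ge\eps_k$ on some problem.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:agn}.
\end{proof}

For fixed accuracy $\eps$, the number of episodes thus grows like a power of $H$, up to logarithmic factors. As $\eps\to0$, that power is $(2+o(1))\log(1/\eps)/\log\log(1/\eps)$. In particular, no bound polynomial in $H$, $\log|\Pi|$ and $1/\eps$ is possible for this task.

\section{Conclusion}\label{sec:concl}

For diffusions with bounded drift control and for power utility maximization, a class containing a nearly optimal policy is enough for learning with polynomially many episodes. The reason is an inequality between local and global optimality that does not deteriorate as the time step vanishes. Without entropy its exponent is exponentially small in the horizon, and this loss is unavoidable. With Shannon or Tsallis entropy the exponent is one.

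Three questions remain. The first is the exact value of the best exponent. The second is which assumptions on a Markov model with controlled volatility exclude the example of Proposition \ref{prop:vol} and restore a dimension-free bound. The third is computational: Algorithm \ref{alg} keeps a weight for every member of $\Pi$, and our results do not show that gradient descent on a nonconvex parametrization makes the local gain small.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:renyi}}\label{app:renyi}

Work on one step, under the law $\mathbb P_0$ of the system with $\theta=0$. Put $v^a=\theta^a+\zeta^a$, so that $|v^a|\le L$. The product of the Girsanov density and $D_{t_{h+1}}/D_{t_h}$ is
\[
F^a=\exp\Big(\int c^a\,dt+\int v^a\cdot dB-\frac12\int|v^a|^2dt\Big).
\]
Its mean lies in $[e^{-L^2\Delta},e^{L^2\Delta}]$, which gives the bound on the mass.

For $k\ge1$, the variable $(F^{a'})^k(F^a)^{1-k}$ is a stochastic exponential multiplied by
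\[
\exp\int\Big(kc^{a'}+(1-k)c^a+\tfrac12k(k-1)|v^{a'}-v^a|^2\Big)dt\le e^{(2k^2-1)L^2\Delta}\le e^{\kappa k^2}.
\]
The measure $P_h^\pi$ has density $\E_0[\int F^a\pi(a)\,da\mid X]$ with respect to the law of $X$ under $\mathbb P_0$. The function $(s,t)\mapsto s^kt^{1-k}$ is jointly convex, so Jensen's inequality gives
\[
\int(dP_h^{\pi'}/dP_h^\pi)^k\,dP_h^\pi\le e^{\kappa k^2}.
\]
Normalization costs a factor of at most $e^{(2k-1)\kappa/2}$. Hence $\int Z^k\,d\bar P_h^\pi\le e^{2\kappa k^2}$. Exchanging $\pi$ and $\pi'$, we obtain
\[
\int Z^{-k}\,d\bar P_h^\pi=\int(1/Z)^{k+1}\,d\bar P_h^{\pi'}\le e^{2\kappa(k+1)^2}\le e^{8\kappa k^2}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:block}}\label{app:block}

In Steps 1--3 we fix $h$, the path $x_h$ and the realization of $\pi$, and we drop the index $h$. Write $g=g(\pi)$, $\bar g=g(\bar\pi)$, $v=\frac12\int|\pi-\bar\pi|\,da\le1$ and $q=b/(b-1)$.

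\emph{Step 1: the entropy.} Put $s=(\pi+\bar\pi)/2$ and $d=|\pi-\bar\pi|/2\le s$. Since $g(s)\ge0$,
\[
g+\bar g\ge\lambda\Delta\int\big[f(s+d)+f(s-d)-2f(s)\big]\,da,\qquad\text{where }f''(z)=\beta z^{\beta-2}.
\]
If $\beta\le2$, the integrand is at least $\frac12s^{\beta-2}d^2$ on $\{s>0\}$. Moreover, the Cauchy--Schwarz and Jensen inequalities give
\[
v^2\le\int s^{\beta-2}d^2\,da\int s^{2-\beta}\,da\le\int s^{\beta-2}d^2\,da .
\]
If $\beta\ge2$, the integrand is at least $2d^\beta/(\beta-1)$ by Clarkson's inequality, and $\int d^\beta\,da\ge v^\beta$. In both cases,
\[
g+\bar g\ge\frac{\lambda\Delta}{2\beta}\,v^{\max\{\beta,2\}}.
\]
If $b\ge b_\lambda$, then $\kappa e^{-b}\le\lambda\Delta/(4\beta)$. Put $\chi=0$ when $\lambda>0$ and $b\ge b_\lambda$, and $\chi=e^{-b}$ otherwise. In all cases we then have
\begin{equation}\label{eq:s1}
\kappa e^{-b}v^b\le\tfrac12(g+\bar g)+\kappa\chi .
\end{equation}

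\emph{Step 2: the effect on later errors.} Let $Y=\delta_{h+1}\in[0,1]$. Let $E$ denote expectation under $\bar P^\pi$, and let $w\in[\frac12,2]$ be the mass of $P^\pi$. Put $\mathcal J=EY^q-(EY)^q\ge0$.

Write $\bar\pi-\pi=v(\pi_+-\pi_-)$ with probability densities $\pi_\pm$, and let $Z_\pm=d\bar P^{\pi_\pm}/d\bar P^\pi$. The bound on the masses gives
\[
R:=|P^{\pi_+}Y-P^{\pi_-}Y|\le4\kappa EY+4\max_\pm\big|E[(Z_\pm-1)Y]\big| .
\]
Young's inequality, applied to the factors $\kappa^{1/b}v/e$ and $e\kappa^{-1/b}R$, yields
\[
(P^{\bar\pi}-P^\pi)Y\le vR\le\kappa e^{-b}v^b+e^2\kappa^{1-q}R^q .
\]
By Lemma \ref{lem:renyi}, we may apply Lemma \ref{lem:key} to $Z_\pm$ with a small absolute $\epsilon$. Since $Y^q\le Y$, we obtain
\[
(P^{\bar\pi}-P^\pi)Y\le\kappa e^{-b}v^b+\tfrac16w\mathcal J+C_3\,b\kappa e^{16b\kappa}P^\pi Y .
\]
Insert this and \eqref{eq:s1} into \eqref{eq:id}, and solve for $g$:
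\begin{equation}\label{eq:s2}
g\le2\mathsf a+3\bar g+2\kappa\chi+\tfrac13w\mathcal J+2C_3\,b\kappa e^{16b\kappa}P^\pi Y .
\end{equation}

\emph{Step 3: cancellation.} We have $\delta_h=g+wEY\le1$, and $\Psi_b'\le3$ on $[0,1]$. Also $w^q-w\le\kappa w$. Therefore
\[
\Psi_b(\delta_h)\le3g+wEY+w^q(EY)^q\le3g+P^\pi\Psi_b(Y)-w\mathcal J+\kappa P^\pi Y .
\]
When we substitute \eqref{eq:s2}, the terms in $\mathcal J$ cancel:
\begin{equation}\label{eq:s3}
\Psi_b(\delta_h)\le P^\pi\Psi_b(\delta_{h+1})+6\mathsf a+9\bar g+6\kappa\chi+C_4\,b\kappa e^{16b\kappa}P^\pi\delta_{h+1}.
\end{equation}

\emph{Step 4: summation.} Put $d_h=\E\int\delta_h\,dm_h^\pi\le u_h(b)$. This sequence is nonincreasing in $h$, because the gaps are nonnegative. Integrate \eqref{eq:s3} against $m_h^\pi$, whose mass is at most $e^{L^2T}$. Then average over $\pi$ and sum over $h\in I$. With $x=b\tau$, the result is
\[
u_s(b)\le u_t(b)+\eta_I+6e^{L^2T}\tau\chi+C_4\,xe^{16x}d_{s+1}.
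\]
If $I$ is a single step, use $d_{s+1}\le u_t(b)$ and $1+C_4xe^{16x}\le e^{(C_4+16)x}$.

Otherwise $x\le2c_0$, so $C_4xe^{16x}\le2C_4x\le\frac12$ for small $c_0$. Use $d_{s+1}\le u_s(b)$, move the last term to the left, and note that $(1-2C_4x)^{-1}\le e^{4C_4x}$.

In both cases the proposition follows with $C_1=4C_4+16$. This constant does not depend on $c_0$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Fix a realization of $\pi$ and put $\eps=J^*-J(\bar\pi)$. Let $\bar{\mathbb P}^\pi$ be the law of the chain $(x_h)$ with kernels $\bar P_h^{\pi_h}$. By Lemma \ref{lem:renyi}, its marginals agree with the measures $m_h^\pi$ up to factors in $[e^{-L^2T},e^{L^2T}]$.

Let $E$ denote expectation under $\bar{\mathbb P}^{\bar\pi}$. Put $\bar g_h=g_h(\bar\pi_h)(x_h)$ and $\xi=\sum_h\bar g_h$. Then
\[
E\Big[\sum_{j\ge h}\bar g_j\Bigm|x_h\Big]\le e^{L^2T}\big(V_h^*-V_h^{\bar\pi}\big)(x_h)\le e^{L^2T}.
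\]
It follows that $E\xi\le C\eps$ and $E\xi^2\le2E\sum_h\bar g_h\sum_{j\ge h}\bar g_j\le C\eps$.

By \eqref{eq:renyi} and successive conditioning, $Z=d\bar{\mathbb P}^\pi/d\bar{\mathbb P}^{\bar\pi}$ satisfies $EZ^k\le e^{16L^2Tk^2}$. For $k\ge2$ we have $\xi^{k/(k-1)}\le\xi+\xi^2$. H\"older's inequality now gives
\[
\sum_h\int g_h(\bar\pi_h)\,dm_h^\pi\le e^{L^2T}E[Z\xi]\le Ce^{16L^2Tk}\eps^{1-1/k}.
\]
Take the infimum over $k$ and average over $\pi$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Fix an episode and a block $I$, and condition on the earlier episodes. The variables
\[
\xi_{h,e}=\frac{e_h(a_h|x_h)}{\pi_h(a_h|x_h)}-1\ge-1
\]
are martingale differences in $h$. They satisfy
\[
\sum_ew_{I,e}\E\xi_{h,e}^2\le K,\qquad \E[G\xi_{h,e}]=\int\langle e_h-\pi_h,Q_h^\pi\rangle\,dm_h^\pi .
\]
The first bound holds because $\sum_ew_{I,e}e_h^2\le K\pi_h$.

By \eqref{eq:norm}, $|G|\le D_*/2$. By \eqref{eq:L} and Doob's inequality, $\E D_*^j\le e^{Cj^2}$ for $j\ge2$ under every policy. Taking $j=1+\sqrt{\log N}$, we see that our choice of $\Gamma$ gives $\E[D_*\one_{\{D_*>\Gamma\}}]\le N^{-2}$ under every policy. Multiplying by $1+\xi_{h,e}$ amounts to sampling step $h$ from $e_h$. Hence the truncation changes $\E[G\xi_{h,e}]$ by at most $N^{-2}$.

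Write $A_I(e)=\sum_{h\in I}A_h(e;\pi)$. We have shown that $\E\ell_{I,e}$ equals $-A_I(e)$ plus a term independent of $e$, up to an error of $|I|N^{-2}$. Concavity of $\cH$ gives $\sum_ew_{I,e}A_I(e)\le0$. Thus, if $\bar\pi$ maximizes $J$ over $\Pi$,
\begin{equation}\label{eq:a1}
A_I(\bar\pi)\le\E\Big[\sum_ew_{I,e}\ell_{I,e}-\ell_{I,\bar\pi}\Big]+2|I|N^{-2}.
\end{equation}

The first factor in \eqref{eq:loss} lies in $[0,2\Gamma]$, and the entropy term, taken with its sign, lies in $[0,D_*/2]$. Therefore
\[
\ell_{I,e}\ge-2\Gamma|I|,\qquad\sum_ew_{I,e}\E\ell_{I,e}^2\le C\Gamma^2K|I| .
\]
Since $S\le1$, we have $\nu_I\ell_{I,e}\ge-1$. Apply the inequality $e^{-z}\le1-z+z^2$, valid for $z\ge-1$, to the normalizing constants of the weights. This gives the usual bound
\[
\sum_{k=1}^N\Big(\sum_ew^k_{I,e}\ell^k_{I,e}-\ell^k_{I,\bar\pi}\Big)\le\frac{\log|\Pi|}{\nu_I}+\nu_I\sum_{k=1}^N\sum_ew^k_{I,e}(\ell^k_{I,e})^2 .
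\]

Now let $\pi=\pi^k$ with $k$ uniform on $\{1,\dots,N\}$. Taking expectations and using \eqref{eq:a1}, we find that the local gain of $\bar\pi$ over $\pi$ satisfies
\[
\eta\le\sum_I\Big(C\Gamma\sqrt{K|I|\log|\Pi|/N}+2|I|N^{-2}\Big)\le C\Gamma\sqrt{bS}.
\]
The last step uses the Cauchy--Schwarz inequality and the fact that there are at most $Cb$ blocks. When $\lambda=0$, we also have $e^{-b}\le1/N\le C\sqrt S$. The two assertions follow from Theorems \ref{thm:zero} and \ref{thm:pos}. \qed

\subsection{Hiding the Controlled Coordinate}\label{app:hide}

Both lower bounds hide a simple system inside a large observation, as is done in discrete time in \cite{sek,jlrss}. By Brownian scaling we take $L=1$, so that $T$ stands for $L^2T$. Let $A=\{\pm1\}$ and $K=2$.

Let $u$ be a $\{0,1\}$-valued function of the increments of a scalar path over the steps $1,\dots,H-1$. For $y\in\{\pm1\}^{H-2}$, let $p(y)$ be the probability that $u=1$ for a Brownian motion with drift $y_h$ in step $h\le H-2$ and no drift in the last step.

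Given $a^*\in\{\pm1\}^{H-2}$ and a map $\iota:\{1,\dots,M\}\to\{1,\dots,d\}$, we define a problem in $\mathbb R^d$ as follows.
\begin{itemize}
\item There is no drift in the first and last steps.
\item The value $X^1_\Delta$ falls into one of $M$ equally likely intervals. If its number is $s$, the active coordinate is $i=\iota(s)$.
\item In step $h$, for $1\le h\le H-2$, coordinate $i$ has drift $a_ha_h^*$. The other coordinates have no drift.
\item The reward is $U=u(X^i)-\frac12$.
\end{itemize}
We write $aa^*$ for the coordinatewise product.

\begin{lemma}\label{lem:hide}
Let $a^*$ be random. Suppose that $p$ and a constant $p_0$ take values in $[\frac14,\frac34]$, and put $\Theta=\max_a\E\big(p(aa^*)-p_0\big)^2$. For each $N$ and $\epsilon>0$, there are $d$ and $M$ such that every algorithm satisfies
\[
\E J(\hat\pi)\le p_0-\tfrac12+\sqrt{3(N+1)\Theta}+\epsilon
\]
for some $\iota$ and some value of $a^*$.
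\end{lemma}
\begin{proof}
Draw $\iota$ uniformly, and regard $\hat\pi$ as episode $N+1$. The numbers $s$ in the different episodes are independent and uniform. They are distinct except with probability at most $(N+1)^2/M$. Up to this error in total variation, we may suppose that $i$ is drawn afresh in each episode.

Fix $a^*$ and the earlier data. Let $F_a$ be the Girsanov density of the drift $aa^*$. Consider the observation $(X,a,u)$ in one episode. Its density at $u=o$, with respect to Wiener measure times counting measure, is
\[
\Pr(a|X)\cdot\frac1d\sum_{i=1}^dF_a(X^i)\one_{\{u(X^i)=o\}} .
\]
Here $\Pr(a|X)\le1$ is the product of the learner's action probabilities. Under Wiener measure the summands are independent and have second moment at most $e^T$. Their mean is $p(aa^*)$ for $o=1$ and $1-p(aa^*)$ for $o=0$. Replacing the average by its mean therefore changes the law of one episode by at most $2^{H+1}e^{T/2}d^{-1/2}$.

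For large $d$ and $M$, the whole experiment is thus within $\epsilon$ of a simpler one. In it, $X$ is a Brownian motion, and given $(X,a)$ the outcome $u$ is Bernoulli with mean $p(aa^*)$.

Compare this with the null experiment, in which $u$ has mean $p_0$ whatever the actions. The relative entropy between the two Bernoulli laws is at most $6(p(aa^*)-p_0)^2$. The actions in the null experiment are independent of $a^*$. By the chain rule, the relative entropy of the null experiment with respect to the other, averaged over $a^*$, is at most $6(N+1)\Theta$. Pinsker's inequality, applied to the outcome of episode $N+1$, proves the bound on average over $(a^*,\iota)$.
\end{proof}

We also use a standard fact. For each $j$ there is a law on at most $(2H)^j$ sign sequences under which any $j$ coordinates are independent and uniform. To construct it, evaluate a random polynomial of degree less than $j$ over a field of size $2^l\in[H,2H)$ at distinct points, and keep one bit of each value. Below, $a^*$ has such a law, and $\Pi$ is its support, viewed as a class of open-loop policies.

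\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build a chain of blocks. To first order, the gain from acting well in one block is cancelled by a greater exposure to mistakes in the next. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$.

\emph{Step 1: the blocks.} Put $R=\lfloor e^{T/8}\rfloor\ge2$. For a large integer $j_0$, let
\[
n=Rj_0,\qquad H=\lceil Tn^74^n\rceil,\qquad\epsilon_j=2^{-j}n^{-2}.
\]
Starting at step 1, place consecutive blocks $j=j_0,\dots,n$, where block $j$ has $m_j=\lceil6/(j\Delta)\rceil$ steps. The durations $\tau_j=m_j\Delta$ lie in $[6/j,1]$. Their sum is $6\log R+o(1)\le\frac34T+o(1)$, so the blocks fit before the last step. Let $Y_j$ be the increment of the scalar path over block $j$.

\emph{Step 2: the reward.} Define
\[
f_j(s)=\one_{\{s<\tau_j\}}-\tfrac12,\qquad F_j(z)=\Phi\big((1-z)\sqrt{\tau_j}\big)-\tfrac12 .
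\]
Thus $F_j(z)$ is the mean of $f_j(Y_j)$ when the drift in block $j$ is deterministic with average $z$. We have $F_j(0)\ge1/(2\sqrt n)$, and $\varsigma_j:=-F_j'(0)/F_j(0)$ lies in $(0,1]$.

The function $\phi/\bar\Phi$ maps $\mathbb R$ onto $(0,\infty)$ and exceeds the identity. Hence there is $\xi_j\le2/\sqrt{\tau_j}$ such that
\begin{equation}\label{eq:hazard}
\sqrt{\tau_j}\,\phi(\xi_j)/\bar\Phi(\xi_j)=2\varsigma_j .
\end{equation}
Since $\bar\Phi(x)\ge e^{-x^2}$ for $x\ge2$, we have $\bar\Phi(\xi_j)\ge e^{-4/\tau_j}\ge2^{-j}$. Put
\[
\psi_{j_0}=\frac{\epsilon_{j_0}}{F_{j_0}(0)},\qquad
\psi_{j+1}=\frac{\epsilon_{j+1}}{F_{j+1}(0)}\cdot\frac{\one_{\{Y_j>\xi_j\sqrt{\tau_j}\}}}{\bar\Phi(\xi_j)},\qquad
\Xi=\sum_{j=j_0}^n\psi_jf_j(Y_j).
\]
Then $0\le\psi_j\le2n^{-3/2}$, so $|\Xi|\le n^{-1/2}\le\frac14$. Let $Y'$ be the increment in the last step, and set $u=1$ if and only if $\Phi(Y'/\sqrt\Delta)\le\frac12-\Xi$. With this choice, $J(\pi)=-\E^\pi[\Xi]$.

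\emph{Step 3: $a^*$ is optimal.} Under any policy, $Y_j$ is at most $\tau_j$ plus the Brownian increment of the active coordinate. The function $f_j$ is nonincreasing, and $\psi_j\ge0$ is determined before block $j$. Hence $\E^\pi[\psi_jf_j(Y_j)]\ge0$, with equality for the policy $a^*$. So $J^*=J(a^*)=0$. We take $a^*$ to be $4$-wise independent. Then $\eps_\Pi=0$ and $\log|\Pi|\le4\log(2H)=O(n)$.

\emph{Step 4: cancellation.} Let $z_j$ be the average of $y=aa^*$ over block $j$. Then $p(y)=\frac12-\Lambda(z)$, where
\[
\Lambda(z)=\sum_{j=j_0}^n\epsilon_j\,\frac{F_j(z_j)}{F_j(0)}\cdot\frac{\bar\Phi(\xi_{j-1}-z_{j-1}\sqrt{\tau_{j-1}})}{\bar\Phi(\xi_{j-1})}
\]
and the last factor is omitted for $j=j_0$. By \eqref{eq:hazard},
\[
\partial_j\Lambda(0)=-\varsigma_j\epsilon_j+2\varsigma_j\epsilon_{j+1}=0\qquad(j<n).
\]
Moreover, $|\partial_n\Lambda(0)|\le\epsilon_n$ and $\Lambda(0)\ge\epsilon_{j_0}$.

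The number $\Lambda(z)$ is the mean of a function bounded by $\frac14$ under a Gaussian law with identity covariance and mean $(z_j\sqrt{\tau_j})_j$. Differentiating the Gaussian density twice shows that the Hessian of $\Lambda$ has norm at most one. Therefore
\[
|\Lambda(z)-\Lambda(0)|\le\epsilon_n|z_n|+|z|^2 .
\]

\emph{Step 5: conclusion.} Put $m=\min_jm_j\ge6/(n\Delta)\ge n^2/\epsilon_n^2$. For fixed $a$, $4$-wise independence gives $\E z_j^2\le1/m$ and $\E z_j^4\le3/m^2$. With $p_0=\frac12-\Lambda(0)$, we obtain
\[
\Theta\le2\epsilon_n^2/m+6n^2/m^2\le8\epsilon_n^2/m .
\]
Choose $N+1=\lfloor m\epsilon_{j_0}^2/(400\epsilon_n^2)\rfloor$. Then $\sqrt{3(N+1)\Theta}\le\epsilon_{j_0}/4$. By Lemma \ref{lem:hide}, every algorithm satisfies
\[
J^*-\E J(\hat\pi)\ge\epsilon_{j_0}/2=2^{-(1+o(1))j_0}
\]
on some problem. On the other hand, $H/m=O(n)$ and $\log N=O(n)$, so
\[
S\log N\le Cn^34^{-(n-j_0)}=2^{-(2(R-1)+o(1))j_0}.
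\]
Since $1/(2(R-1))\le1/R<2e^{-T/8}$, the theorem follows as $j_0\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:agn}}\label{app:agn}

\emph{Upper bound.} We truncate the expansion of the importance weight. Expansions of this kind appear in \cite{tvm}. Sample all actions from $da$. For $e\in\Pi$, put $\xi_h=e_h(a_h|x_h)-1$ and
\[
f(z)=\E\Big[G\prod_h(1+z\xi_h)\Big]=\sum_jz^j\,\E[Gs_j],
\]
where $s_j$ is the $j$th elementary symmetric polynomial in the $\xi_h$. Then $f(1)=J(e)$.

For complex $z$, the number $f(z)$ is the value of the complex policy $1+z(e-1)$. The corresponding measure on state paths has density $\prod_h(1+z(Z_h-1))$, where $Z_h=dP_h^{e_h}/dP_h^{1}$. By \eqref{eq:renyi}, the conditional variance of $Z_h$ is at most $e^{32\kappa}-1$. So this density has $L^2$ norm at most $e^{C_5L^2T|z|^2}$. The complex policy has total variation at most $1+2|z|$ at each step, and \eqref{eq:norm} gives
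\[
|f(z)|\le(1+2|z|)\,e^{C_5L^2T|z|^2}.
\]
Cauchy's estimate on the circle of radius $\sqrt{k/L^2T}\ge2$ now yields
\[
\Big|J(e)-\E\Big[G\sum_{j\le k}s_j\Big]\Big|\le(C_6L^2T/k)^{k/2}.
\]

The $\xi_h$ are martingale differences with conditional variance at most $K$. Adding the variable $\xi_h$ changes $s_j$ by $\xi_hs_{j-1}$, so induction gives $\E s_j^2\le\binom HjK^j$. Hence $G\sum_{j\le k}s_j$ has second moment at most $C_7(HK)^k$.

We estimate its mean by a median of means. This estimator has error at most an absolute multiple of $\sqrt{\mathrm{Var}\cdot\log(1/\delta)/N}$ with probability $1-\delta$, provided $N\ge8\log(1/\delta)$ \cite{lm}. Take $\delta=1/(N|\Pi|)$; if the proviso fails, the claim is trivial. Returning the member of $\Pi$ with the largest estimate proves part 1.

\emph{Lower bound.} Let $L=1$. Starting at step 1, place $k$ blocks of $m=\lfloor(H-2)/k\rfloor$ steps each. For large $H$, their common duration $\tau$ lies in $[T/2k,1]$. With $Y_j$ and $Y'$ as before, set $u=1$ if and only if
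\[
\Phi(Y'/\sqrt\Delta)\le\tfrac12+\tfrac14\prod_{j=1}^k\operatorname{sign}Y_j .
\]
Then $p(y)=\frac12+\frac14\prod_j\big(2\Phi(z_j\sqrt\tau)-1\big)$. In particular, $J(a^*)\ge\frac14(\sqrt\tau/2)^k\ge2\eps_k$.

Take $a^*$ to be $2k$-wise independent, and let $p_0=\frac12$. Since $|2\Phi(x)-1|\le|x|$,
\[
\Theta\le\tau^k\max_a\E\prod_jz_j^2=(\tau/m)^k=(T/H)^k .
\]
The assumption on $N$ gives $\sqrt{3(N+1)\Theta}\le\eps_k/2$. Lemma \ref{lem:hide} with $\epsilon=\eps_k/2$ proves part 2. \qed

\end{document}
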